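# A SHORT PROOF THAT THE EXPECTED LOG-LIKELIHOOD OF A POWER EXPONENTIAL DENSITY HAS ONE LOCAL MAXIMUM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Suppose that a univariate power exponential density is fitted to a population whose density belongs to the same family. We give a short, self-contained proof of the theorem of Basu, Micchelli and Olsen that the expected log-likelihood has exactly one local maximum in mean, variance and shape, at the true parameters. A reflection determines the mean, and Rolle's theorem determines the variance and shape together. All positive shapes are covered, and no estimate for the gamma function or its derivatives is needed.

## BACKGROUND

### Field of the Work

This note concerns maximum likelihood estimation of a density of the type $\exp(-|x|^\alpha)$ when the exponent $\alpha$ is unknown.

### Background Description

Power exponential densities, also called generalized Gaussians, are used for data whose tails are heavier or lighter than Gaussian. With mean $\mu\in\mathbb R$, variance $\sigma>0$ and shape $\alpha>0$, they are

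$$
f(x\mid\theta)=\frac{\exp\left(-\left|\frac{x-\mu}{a}\right|^{\alpha}\right)}{2a\,\Gamma(1+1/\alpha)},
\qquad a^2=\sigma\,\frac{\Gamma(1/\alpha)}{\Gamma(3/\alpha)},\quad a>0. \tag{1}
$$

Their parameters are usually found by local iteration, so it matters whether the objective has false local maxima. For samples from $f(\cdot\mid\hat\theta)$, the average log-likelihood tends to

$$
H(\theta)=E_{\hat\theta}\log f(X\mid\theta). \tag{2}
$$

S. Basu, C. A. Micchelli and P. A. Olsen state in Theorem 1 of U.S. Patent 6,804,648 B1 (2004) that $\hat\theta$ is the only local maximum of $H$. (The logarithm is missing from their printed statement but is used throughout their argument.) They maximize over $\mu$ and then over $\sigma$, leaving an explicit function of $t=1/\alpha$. They study this function with Stirling's formula and a trigamma inequality, aiming to show that its second derivative has a single zero. The printed argument obtains concavity for $t<2/\hat\alpha$ and stops with the observation that more estimates are needed.

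The same authors treat the subject in "Power exponential densities for the training and classification of acoustic feature vectors in speech recognition", *J. Comput. Graph. Statist.* 10 (2001). We have seen only the abstract of that article, so our comparisons are with the patent.

The two lemmas below have precedents. Lemma 1 is a strict, one-dimensional form of the inequality of T. W. Anderson, "The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities", *Proc. Amer. Math. Soc.* 6, pp. 170–176, 1955. It plays the role of Lemma 1 of the patent.

Lemma 2 belongs to the familiar practice of identifying the shape by comparing moments. See, for example, K.-S. Song, "A globally convergent and consistent method for estimating the shape parameter of a generalized Gaussian distribution", *IEEE Trans. Inform. Theory* 52, pp. 510–527, 2006, which uses an estimating equation other than the likelihood equation. The closest statement we know is Lemma 11 of A. Eskenazis, P. Nayar and T. Tkocz, "Sharp comparison of moments and the log-concave moment problem", arXiv:1801.07597. In the course of proving Khintchine inequalities, they compare two power exponential laws with equal $p$-th absolute moments by locating the crossings of the densities. A strict form of their comparison, applied to the convex function $y\log y$, would also give Lemma 2. We prove both lemmas directly and use none of these results.

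## SUMMARY OF THE PROOF

The simplification comes from comparing the true density with the fitted one, instead of solving for the fitted parameters. Once the means agree, we subtract from $H$ the expected log-likelihood under the fitted density. The normalizing constant cancels. The likelihood equations then say that the two absolute moment functions $s\mapsto E|X-\mu|^s$ are tangent at $s=\alpha$.

These functions also agree at $s=0$. By Rolle's theorem their logarithms have equal second derivatives somewhere. That second derivative is

$$
\sum_{n\ge0}\frac1{(1+s+n\alpha)^2},
$$

which is strictly decreasing in $\alpha$, so the two shapes are equal.

## DETAILED DESCRIPTION

### Maximum Log-likelihood

The change of coordinates $(\mu,\sigma,\alpha)\mapsto(\mu,a,\alpha)$ in (1) is a homeomorphism of $\mathbb R\times(0,\infty)^2$, so it preserves local maxima. From now on we write $\theta=(\mu,a,\alpha)$ and $\hat\theta=(\hat\mu,\hat a,\hat\alpha)$.

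For a further parameter $\eta=(\nu,b,s)$, put

$$
L(\theta,\eta)=E_\theta\log f(X\mid\eta)=-\log\bigl(2b\,\Gamma(1+1/s)\bigr)-b^{-s}E_\theta|X-\nu|^s. \tag{3}
$$

This is finite, and $H=L(\hat\theta,\cdot)$. From $\log u\le u-1$ we get Gibbs' inequality,

$$
L(\theta,\eta)-L(\theta,\theta)\le E_\theta\left(\frac{f(X\mid\eta)}{f(X\mid\theta)}-1\right)=0. \tag{4}
$$

The first lemma deals with the mean.

**Lemma 1.** *Let $\alpha>0$, and let $g$ be an even probability density, strictly decreasing on $[0,\infty)$, with finite absolute moment of order $\alpha$. Then $m(\mu)=\int_{\mathbb R}|x-\mu|^\alpha g(x)\,dx$ is a strictly increasing function of $|\mu|$.*

*Proof:* Since $g$ is even, so is $m$. Let $0\le\nu<\mu$ and $c=\mu+\nu$. The reflection $x\mapsto c-x$ exchanges $|x-\mu|$ and $|x-\nu|$, so

$$
2\bigl(m(\mu)-m(\nu)\bigr)=\int_{\mathbb R}\bigl(|x-\mu|^\alpha-|x-\nu|^\alpha\bigr)\bigl(g(x)-g(c-x)\bigr)\,dx.
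$$

Both factors are positive for $x<c/2$ and negative for $x>c/2$. Hence the integral is positive. ∎

For the other two parameters we use the absolute moments. The substitution $y=|(x-\mu)/a|^\alpha$ gives

$$
M_\theta(s):=E_\theta|X-\mu|^s=a^s\,\frac{\Gamma\bigl((1+s)/\alpha\bigr)}{\Gamma(1/\alpha)},\qquad s>-1. \tag{5}
$$

We also need the classical series

$$
(\log\Gamma)''(z)=\sum_{n\ge0}\frac1{(z+n)^2},\qquad z>0;
$$

see M. Abramowitz and I. Stegun, *Handbook of Mathematical Functions*, Dover (1972), formula 6.4.10.

**Lemma 2.** *If $M_\theta(s)=M_{\hat\theta}(s)$ and $M_\theta'(s)=M_{\hat\theta}'(s)$ for some $s>0$, then $\alpha=\hat\alpha$ and $a=\hat a$.*

*Proof:* Let $D=\log M_\theta-\log M_{\hat\theta}$. Then $D(0)=D(s)=D'(s)=0$, and two applications of Rolle's theorem give $r\in(0,s)$ with $D''(r)=0$. By (5) and the series,

$$
D''(r)=\sum_{n\ge1}\left(\frac1{(1+r+n\alpha)^2}-\frac1{(1+r+n\hat\alpha)^2}\right), \tag{6}
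$$

the terms with $n=0$ having cancelled. Every term in (6) has the sign of $\hat\alpha-\alpha$, so $\alpha=\hat\alpha$. Now $0=D(s)=s\log(a/\hat a)$, so $a=\hat a$. ∎

**Theorem 1.** *For every $\hat\theta\in\mathbb R\times(0,\infty)^2$, the function $H(\theta)=E_{\hat\theta}\log f(X\mid\theta)$ has exactly one local maximum on $\mathbb R\times(0,\infty)^2$. It is attained at $\theta=\hat\theta$ and is the global maximum.*

*Proof:* By (4), $\hat\theta$ is a global maximum. Translate so that $\hat\mu=0$, and let $\theta=(\mu,a,\alpha)$ be any local maximum, strict or not. If $\mu\ne0$, then by (3) and Lemma 1, with $g=f(\cdot\mid\hat\theta)$, moving $\mu$ towards $0$ strictly increases $H$. Hence $\mu=0$.

Keep $\theta$ fixed and let $\eta=(0,b,s)$ vary. By (3) and (5), both $L(\hat\theta,\eta)$ and $L(\theta,\eta)$ are smooth in $(b,s)$. Both have a local maximum at $(a,\alpha)$, the first by assumption and the second by (4). Therefore their difference

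$$
L(\hat\theta,\eta)-L(\theta,\eta)=b^{-s}\bigl(M_\theta(s)-M_{\hat\theta}(s)\bigr) \tag{7}
$$

is stationary at $(b,s)=(a,\alpha)$. The derivative in $b$ gives $M_\theta(\alpha)=M_{\hat\theta}(\alpha)$. The derivative in $s$ then gives $M_\theta'(\alpha)=M_{\hat\theta}'(\alpha)$. By Lemma 2, $\theta=\hat\theta$. ∎

### The Profile Log-likelihood

The proof is now complete. We add a remark showing that the same identities give the sign of the derivative of the one-variable function studied by Basu, Micchelli and Olsen, supra.

**Remark.** Take $\hat\mu=0$ and let $h(\alpha)=\max_{\mu,a}H(\mu,a,\alpha)$. By Lemma 1 and (3), the maximum is attained at $\theta=(0,a,\alpha)$ with $a^\alpha=\alpha M_{\hat\theta}(\alpha)$. Since $M_\theta(\alpha)=a^\alpha/\alpha$ by (5), the function $D$ of Lemma 2 satisfies $D(0)=D(\alpha)=0$.

At this point $\partial H/\partial a=0$, so $h'(\alpha)=\partial H/\partial\alpha$. By (4), this equals the $s$-derivative of (7) at $(a,\alpha)$, which is $D'(\alpha)/\alpha$. Integration by parts gives

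$$
\alpha^2h'(\alpha)=\alpha D'(\alpha)=\int_0^\alpha r\,D''(r)\,dr.
$$

By (6), $h'(\alpha)$ has the sign of $\hat\alpha-\alpha$. Thus $h$ is strictly increasing on $(0,\hat\alpha]$ and strictly decreasing on $[\hat\alpha,\infty)$.

### Conclusion

For a single univariate power exponential density fitted to a population from the same family, the expected log-likelihood has no false local maximum. The proof requires no explicit maximization over the variance, no asymptotics, and no inequality for the digamma or trigamma function. It also makes no distinction between $\alpha<1$ and $\alpha\ge1$.

The result does not concern mixtures or finite samples. As Basu, Micchelli and Olsen, supra, show, the likelihood of a finite sample is unbounded as $\alpha\to0$ when the mean is placed at a data point.
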